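# Personalized PCA from One Gaussian Sample per Client: Polynomial-Time Empirical Bayes for Unknown Populations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hierarchical Bayes methods for personalized PCA typically assume that the clients' principal subspaces lie near one global subspace. We remove this assumption in the Gaussian model with known rank $r$ and noise variance $\sigma^2$. Each of $m$ clients draws its subspace of $\mathbb R^d$ from an arbitrary unknown population and holds $n\ge1$ samples. Once $m$ exceeds a fixed polynomial in $nd$, our polynomial-time algorithm has normalized excess reconstruction error $O(\delta+(1+R(\delta))/\min\{\log m,s\})$ for every $\delta$. Here $R$ is the rate–distortion function of the population and $s=nr/(1+\sigma^2)^2$. This is minimax optimal over rate–distortion classes when $\sigma^2\ge1/2$, $r\le d/2$ and $1\le s\le rd$. When $\sigma^2\ge16$ and $1\le nr/\sigma^4\le c\log m$, the algorithm comes within $\sigma^{-2}+m^{-c}$ of the Bayes rule that knows the population. For $n=1$, it clusters samples from $K$ arbitrary subspaces, with affinities bounded away from one, in time polynomial in $K$ and $d$, provided $s\gtrsim\log K$.**

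## I. Introduction

In federated learning, a client often has too few samples to estimate its own Principal Components (PCs), while other clients' data follow different distributions. Ozkara, Huang and Diggavi [1] modeled this by drawing the clients' PCs from a population distribution. For a population concentrated around one global subspace, they derived a regularized objective and proved convergence to a stationary point. They left other populations for future work. Related methods also rely on a common center or a common component [2]–[5].

The question behind this framework is whether clients can learn an *arbitrary* population well enough to use it, in polynomial time, with fewer samples each than the rank. Guarantees for nonparametric maximum likelihood, such as [6], deteriorate exponentially with the dimension.

With one sample per client, the question contains noisy subspace clustering. The guarantees in [7], [8] require affinities that vanish logarithmically, and [9] allows large affinity for two subspaces. For $K$ subspaces, the sum-of-squares method of [10] has error polynomial in $K$ unless it uses superpolynomial time. Anderson et al. [11] allow a weaker separation than we do. Their running time is polynomial in $d$ but triply exponential in a power of the inverse minimum weight. They identify the central obstacle: single samples reveal only *symmetrized* moments of the covariance matrices.

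We overcome this obstacle for PCA. Our contributions, all for the Gaussian model of [1] with known rank and noise level, are as follows:

- **Algorithm:** We give a polynomial-time algorithm with $O(\log\log m)$ rounds. It works for every $n\ge1$ and needs no information about the population.
- **Risk:** For $m\ge\mathrm{poly}(nd)$, we bound its error by the rate–distortion function of the population. At high noise and at most logarithmic total signal, it nearly matches the Bayes rule.
- **Optimality:** We prove a matching minimax lower bound for data-poor clients with $\sigma^2\ge1/2$ and $r\le d/2$.
- **Subspace clustering:** We obtain what is, to our knowledge, the first $\mathrm{poly}(K,d)$ algorithm for $K$ arbitrary subspaces with a constant affinity gap and $r/(1+\sigma^2)^2\gtrsim\log K$.

The closest technique is the implicit moment method of Liu and Li [12], generalized by Diakonikolas and Kane [13]. We borrow from them the repeated compression of moment tensors and the estimation of a density by its Hermite expansion. Their compression uses moment matrices of low rank. Our moment matrices have neither small rank nor small trace. We show instead that they have small Hilbert–Schmidt norm and dominate the unobserved, unsymmetrized moments. We also use binary-tree tensor formats [14], deconvolution by imaginary noise [15], a second-order form of Tweedie's formula [16], and an information inequality in the style of [17].

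**Outline.** Section II gives the preliminaries and the model. Section III presents the algorithm and the results. Section IV proves the upper bounds, and Section V proves the lower bound.

## II. Preliminaries and Problem Formulation

Throughout, $C$ and $c$ denote positive absolute constants, and logarithms are natural. Running time counts real arithmetic operations, with eigendecompositions and Gaussian sampling allowed.

### A. Preliminaries

Let $\gamma=\mathcal N(0,I_D)$ and $\mathrm i=\sqrt{-1}$. We give real power series in $u\in\mathbb R^D$ the Fock inner product $\langle u^\alpha,u^{\alpha'}\rangle=\alpha!\,\mathbf 1_{\alpha=\alpha'}$. Let $\mathcal F_j$ be the space of homogeneous polynomials of degree $2j$. We use four standard properties (see [18]).

**(P1)** For polynomials, $\langle f,f'\rangle=\mathbb E f(\zeta)f'(\bar\zeta)$, where $\zeta=(\xi+\mathrm i\xi')/\sqrt2$ and $\xi,\xi'\sim\gamma$ are independent.

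**(P2)** The map $\mathcal Wf(x)=\mathbb E_\xi f(x+\mathrm i\xi)$ sends monomials to Hermite polynomials. It extends to an isometry into $L^2(\gamma)$ and commutes with differentiation. For $f\in\mathcal F_j$ we have $\|\nabla^2f\|\le2j\|f\|$, where the squared norms of the entries are summed.

**(P3)** Multiplication $\mu:\mathcal F_a\otimes\mathcal F_b\to\mathcal F_{a+b}$ has norm at most $2^{a+b}$. Indeed, $\mu^*f$ is the part of $f(u+u')$ of bidegree $(2a,2b)$, so $\mu\mu^*=\binom{2a+2b}{2a}I$.

**(P4)** For symmetric $A$ with $\|A\|_{op}\le1/2$, let $\psi_A(u)=e^{u^\top Au/2}$. Its component in $\mathcal F_j$ is $\psi_{A,j}=(u^\top Au/2)^j/j!$. We have
$$\|\psi_A\|^2=\det(I-A^2)^{-1/2}\le e^{\|A\|_F^2},$$
and $\mathcal W\psi_A$ is the density $L_A$ of $\mathcal N(0,I+A)$ with respect to $\gamma$.

Applying (P4) to $tA$ gives
$$\|\psi_{A,j}\|\le t^{-j}e^{t^2\|A\|_F^2/2}\qquad\text{for }t>0\text{ with }t\|A\|_{op}\le1/2.\tag{1}$$

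### B. Problem Formulation

Let $\mathrm{Gr}(d,r)$ be the set of rank-$r$ orthogonal projections on $\mathbb R^d$. The clients draw $P_i=U_iU_i^\top$, with $U_i^\top U_i=I_r$, independently from an unknown distribution $\pi$ on $\mathrm{Gr}(d,r)$. As in [1], client $i$ observes $n$ independent samples from $\mathcal N(0,P_i+\sigma^2I)$. We allow any $\sigma\ge0$.

The loss is the excess reconstruction error on a fresh sample $y$, divided by $r$:
$$\ell(\hat P,P)=\frac{\mathbb E\|y-\hat Py\|^2-\mathbb E\|y-Py\|^2}{r}=\frac{\langle I-\hat P,P\rangle}{r}=\frac{\|\hat P-P\|_F^2}{2r}.$$
It lies in $[0,1]$, and $\sqrt\ell$ is a metric. In subspace clustering, $\sqrt{1-\ell}$ is called the affinity.

Write $\mathrm{Risk}_\pi=\frac1m\sum_i\mathbb E\,\ell(\hat P_i,P_i)$. Let $\mathrm{Bayes}_\pi$ be the smallest risk attainable when $\pi$ is known.

We measure the signal held by one client, and the complexity of the population, by
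$$s=\frac{nr}{(1+\sigma^2)^2},\qquad R_\pi(\delta)=\inf\{I(P;Q):\ P\sim\pi,\ \mathbb E\,\ell(Q,P)\le\delta\}.$$
The infimum is over random $Q\in\mathrm{Gr}(d,r)$ coupled with $P$. For example, if clients are within mean loss $\delta$ of one of $K$ centers, then $R_\pi(\delta)\le\log K$. The prior of [1] has one center.

## III. Main Results

Let $D=nd$ and $k=\lfloor c_0\log m\rfloor$. Let $J$ be the power of two in $[64k,128k)$, and set
$$\eta=e^{-12J},\qquad\lambda=\min\Big\{\frac1{\sigma^2},\ \frac1{16},\ \sqrt{\frac{k}{nr}}\Big\},\qquad h=\lambda^2nr\le k.$$

Below, "avg" is the real part of a mean of $\lceil e^{C_0k}\rceil$ independent terms, symmetrized if it is a matrix. Each average over clients uses new clients. The absolute constant $C_0$ is large, and $c_0$ is then chosen so that Steps 2–4 use at most $\sqrt m$ clients.

---

**Algorithm 1** Empirical Bayes personalized PCA

**Input:** The rank $r$, the noise level $\sigma$, and the local samples.

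1. **On clients:** Replace each sample $y$ by $\sqrt\lambda\,y$ plus independent $\mathcal N(0,(1-\lambda\sigma^2)I)$ noise. Stack the results into $x_i\in\mathbb R^D$. Set $z_i=x_i+\mathrm i\xi_i$ with $\xi_i\sim\gamma$.
2. Let $F_0=1$, and let $F_1$ be the vector of all quadratic monomials, each normalized to norm one.
3. **For** $j=2,\dots,J$, with $a=\lfloor j/2\rfloor$ and $b=\lceil j/2\rceil$:
   - **At the server:** Set $F'=\binom ja^{-1}F_a\otimes F_b$. By simulation, compute $\hat G=\mathrm{avg}[F'(\zeta)F'(\bar\zeta)^\top]+\eta^2I$. Broadcast $F''=\hat G^{-1/2}F'$.
   - **On clients:** Send $F''(z_i)F''(z_i)^\top$, without complex conjugation.
   - **At the server:** Let $\hat H$ be the avg of these messages. Let the columns of $\Gamma$ be its orthonormal eigenvectors with eigenvalues above $2\eta^2$. Set $F_j=\Gamma^\top F''$.
4. Collect $\hat\theta_j=\mathrm{avg}[F_j(z_i)]$ and broadcast $\hat f=\sum_{j=0}^J\hat\theta_j^\top F_j$.
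5. **On clients:** By simulation, compute $\hat g_2(x_i)=\mathrm{avg}[\nabla^2\hat f(x_i+\mathrm i\xi)]$. Let $\hat M_i$ be the sum of its $n$ diagonal $d\times d$ blocks.

**Output:** The projection $\hat P_i$ onto the top $r$ eigenvectors of $\hat M_i$.

---

**Algorithm.** Step 3 builds polynomial features by multiplying earlier features and applying PCA to the products. Polynomials are stored through this recursion and are never expanded. All $j\in(2^{t-1},2^t]$ can be processed together, so there are $O(\log\log m)$ rounds.

We run Steps 2–4 separately on two halves of the clients. In Step 5, each client uses the polynomial from the other half, which is independent of its own data. A run stops with arbitrary output if $\hat G$ is not positive definite or if some $F_j$ has more than $16^Je^k\eta^{-4}$ entries.

### A. Learning the Mixture

After Step 1, $x_i\sim\mathcal N(0,I+A_i)$ with $A_i=\lambda I_n\otimes P_i$ and $\|A_i\|_F^2=h$. Hence the following condition holds for every population when $m\ge(2nd)^C$.

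**Assumption 1.** *The matrix $A$ has a distribution $\nu$ supported on $\{0\preceq A\preceq I/16,\ \|A\|_F^2\le k\}$, where $k\ge\log(2D)$. Given $A$, $x\sim\mathcal N(0,I+A)$, and $z=x+\mathrm i\xi$ with independent $\xi\sim\gamma$.*

Define an operator $H_j$ on $\mathcal F_j$ by $\langle f,H_jf'\rangle=\mathbb E f(z)f'(z)$.

**Lemma 1.** *Under Assumption 1, for every $f\in\mathcal F_j$,*
$$\int\langle f,\psi_{A,j}\rangle^2\,d\nu(A)\le\langle f,H_jf\rangle,\qquad\text{and}\qquad\|H_j\|_{HS}\le4^je^{k/2}.$$

The first inequality shows that the features discarded in Step 3 carry little signal. The second shows that few features are kept. A trace bound would not suffice: in the PCA model, $\mathrm{tr}\,H_j\ge(hnr)^j/(2j)!$, which grows with the rank.

**Lemma 2.** *Under Assumption 1, let $g=\int L_A\,d\nu$ and $\hat g(x)=\mathrm{avg}[\hat f(x+\mathrm i\xi)]$. Steps 2–4, and each evaluation of $\hat g$ or $\hat g_2$, use $e^{O(k)}$ samples and operations. With probability at least $1-e^{-k}$, the polynomial $\hat f$ satisfies*
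$$\mathbb E\big[\,|\hat g(x)-g(x)|+\|\hat g_2(x)-\nabla^2g(x)\|_F\big]\le e^{-k},$$
*where the expectation is over $x\sim\gamma$ and the simulated $\xi$'s.*

Lemma 2 places no restriction on the number of mixture components, their weights, their ranks or their separation.

### B. Reconstruction Error

**Theorem 1.** *Let $n\ge1$ and $m\ge(2nd)^C$. Algorithm 1 runs in $m^{O(1)}$ operations, and for every population $\pi$ the following hold.*

*(a) For every $\delta\ge0$,*
$$\mathrm{Risk}_\pi\le10\,\delta+C\,\frac{1+R_\pi(\delta)}{\min\{\log m,\ s\}}.$$

*(b) If $\sigma^2\ge16$ and $1\le nr/\sigma^4\le c\log m$, then*
$$\mathrm{Risk}_\pi\le\mathrm{Bayes}_\pi+\sigma^{-2}+m^{-c}.$$

**Corollary 1** (Subspace clustering)**.** *Let $\pi$ be supported on $K$ subspaces with arbitrary weights and pairwise losses at least $\Delta\in(0,1]$. Let $0<\beta<1/2$, and suppose that*
$$s\ge\frac C\Delta\log\frac K\beta,\qquad m\ge(2nd)^C(K/\beta)^{C/\Delta}.$$
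*Then each client has $\ell(\hat P_i,P_i)<\Delta/16$ with probability at least $1-\beta$. For any two clients, the test $\ell(\hat P_i,\hat P_{i'})<\Delta/4$ decides whether $P_i=P_{i'}$ with error probability at most $2\beta$.*

**Theorem 2.** *Suppose $\sigma^2\ge1/2$, $r\le d/2$, $1\le s\le rd$ and $m\ge2$. Let $\delta\in[0,1]$ and $R\ge1$. For every estimator, even one with all the data and unlimited computation, there is a population with $R_\pi(\delta)\le R$ and*
$$\mathrm{Risk}_\pi\ge c\min\Big\{1,\ \delta+\frac{R}{\min\{\log m,\ s\}}\Big\}.$$

The condition $s\le rd$ says that $n\le d(1+\sigma^2)^2$, so that clients are data-poor. Under the hypotheses of both theorems, the minimax risk is determined up to absolute constants. Algorithm 1 attains it without knowing $\delta$ or $R$.

**Remark 1.** The objective of [1] cannot personalize when $n\ll r$. Fix its global frame $V$, and let $S_i$ be the sample covariance of client $i$. After minimizing over rotations of $U_i$, the objective maximizes $\langle P_i,S_i+tVV^\top\rangle$ for some $t>0$. The maximizer lies in the span of $V$ and the $n$ samples, so it shares at least $r-n$ dimensions with $V$. For two equally likely orthogonal subspaces, its risk is therefore at least $1/2-n/r-m^{-1/2}$. The bound in Theorem 1(a) tends to zero as $m,s\to\infty$, even for $n=1$.

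## IV. Proof of Theorem 1

We first prove Lemmas 1 and 2. We then show that the Hessian of the mixture density reveals a client's subspace.

### A. Useful Relations and Lemmas

For a bounded map $A\mapsto e(A)$ into a Hilbert space, define the weak norm
$$\|e\|_w=\sup_{\|f\|\le1}\Big(\int\langle f,e\rangle^2d\nu\Big)^{1/2}=\sup_{\|\phi\|_{L^2(\nu)}\le1}\Big\|\int\phi\,e\,d\nu\Big\|.$$

**Fact 1.** *We have $\|\int e\,d\nu\|\le\|e\|_w\le\sup_A\|e(A)\|$, and $\|Te\|_w\le\|T\|_{op}\|e\|_w$ for any fixed operator $T$. Moreover,*
$$\|e\otimes e'\|_w\le\|e\|_w\,\sup_A\|e'(A)\|.$$

*Proof.* Only the last claim needs an argument. In orthonormal coordinates $e'_l$,
$$\Big\|\int\phi\,e\otimes e'\,d\nu\Big\|^2=\sum_l\Big\|\int\phi\,e'_l\,e\,d\nu\Big\|^2\le\|e\|_w^2\int\phi^2\|e'\|^2d\nu.\qquad\square$$

**Fact 2.** *For $f\in\mathcal F_j$, $\mathbb E|f(\zeta)|^4\le2^{4j}\|f\|^4$ and $\mathbb E|f(z)|^4\le e^{k/2}2^{12j}\|f\|^4$.*

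*Proof.* By (P3), $\|f^2\|\le2^{2j}\|f\|^2$ and $\|f^4\|\le2^{8j}\|f\|^4$. The first claim follows from (P1). By (P2) and (P4), $\|g\|_{L^2(\gamma)}\le e^{k/2}$. Since $x$ has density $g$ with respect to $\gamma$, Cauchy–Schwarz gives
$$\mathbb E|f(z)|^4\le e^{k/2}\big(\mathbb E|f(\sqrt2\zeta)|^8\big)^{1/2}=e^{k/2}2^{4j}\|f^4\|.\qquad\square$$

*Proof of Lemma 1.* We have $\mathbb E[e^{u^\top z}\mid A]=\psi_A(u)$. Because $A\succeq0$, this is also the moment generating function of a *real* vector $v\sim\mathcal N(0,A)$. Differentiating at zero, every polynomial $f$ satisfies
$$\mathbb E[f(z)\mid A]=\mathbb E[f(v)\mid A]=\langle f,\psi_A\rangle.\tag{2}$$
Jensen's inequality now gives
$$\langle f,H_jf\rangle=\mathbb E f(v)^2\ge\int\mathbb E[f(v)\mid A]^2\,d\nu=\int\langle f,\psi_{A,j}\rangle^2d\nu.$$

Next put $f_j=\int\psi_{A,j}\,d\nu$. By (2), $\langle f,H_jf'\rangle=\langle ff',f_{2j}\rangle$. Thus $H_j=\mu^*f_{2j}$ as an element of $\mathcal F_j\otimes\mathcal F_j$. The norm bound follows from (P3) and from (1) with $t=1$. □

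### B. Proof of Lemma 2

To a vector $F$ of polynomials we associate the operator $T:\theta\mapsto\theta^\top F$. Its Gram matrix is $T^*T$. Let $T_j,T',T''$ correspond to $F_j,F',F''$. At level $j$, put
$$G=T'^*T',\qquad H=T''^*H_jT''.$$

*Sampling errors and size.* Call a run successful if, at every level,
$$\|\hat G-\eta^2I-G\|_{op}\le\eta^2/2,\qquad\|\hat H-H\|_{op}\le\eta^2,\qquad\|\hat\theta_j-T_j^*f_j\|\le\eta.\tag{3}$$

The first inequality gives $0\prec\hat G-G\preceq2\eta^2I$. Hence $T''=T'\hat G^{-1/2}$ and $T_j=T''\Gamma$ have operator norm at most one.

By the second inequality, the number of retained features is at most the number of eigenvalues of $H$ above $\eta^2$. By Lemma 1, this is at most
$$\|H\|_F^2\,\eta^{-4}\le16^Je^k\eta^{-4}=e^{O(k)}.$$
This bound does not depend on the sizes of earlier levels. Also, $F_1$ has at most $D^2\le e^{2k}$ entries. So a successful run never stops early.

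The averages in (3) are unbiased, by (P1) and (2). Since $\binom ja\ge2^j/(j+1)$, (P3) gives
$$\Big\|\tbinom ja^{-1}\mu\Big\|_{op}\le j+1.\tag{4}$$
Condition on the success of all earlier estimates. The next average then has $e^{O(k)}$ entries, built from polynomials of norm at most $j+1$. By Fact 2, each term of each entry has variance $e^{O(k)}$. For large $C_0$, Chebyshev's inequality and a union bound show that the run succeeds with probability at least $1-e^{-k}$. We assume success from now on.

*Approximation error.* Write $\psi_j$ for the map $A\mapsto\psi_{A,j}$, and define
$$\Pi_j=T_jT_j^*,\qquad\varepsilon_j=\|\psi_j-\Pi_j\psi_j\|_w.$$
We have $0\preceq\Pi_j\preceq I$ and $\varepsilon_0=\varepsilon_1=0$. Taking $t=\sqrt{j/J}$ in (1) gives
$$\sup_A\|\psi_j\|\le B_j:=(eJ/j)^{j/2}.$$
The sequence $B_j$ is increasing and at least one for $1\le j\le J$.

Fix $j\ge2$ and let $\Pi''=T''T''^*$. Then
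$$\psi_j-\Pi_j\psi_j=(I-\Pi'')\psi_j+T''(I-\Gamma\Gamma^\top)T''^*\psi_j.\tag{5}$$
For a unit vector $\theta$ orthogonal to the columns of $\Gamma$, Lemma 1 and (3) give
$$\int\langle\theta,T''^*\psi_j\rangle^2d\nu\le\theta^\top H\theta\le3\eta^2.$$
So the second term of (5) has weak norm at most $2\eta$.

For the first term, use the identity $\psi_j=\binom ja^{-1}\psi_a\psi_b$. It gives $\psi_j=T'q+e$, where $q=T_a^*\psi_a\otimes T_b^*\psi_b$ and
$$e=\tbinom ja^{-1}\mu\big[(\psi_a-\Pi_a\psi_a)\otimes\psi_b+\Pi_a\psi_a\otimes(\psi_b-\Pi_b\psi_b)\big].$$
Here $\|q\|\le B_aB_b$. By Fact 1 and (4), $\|e\|_w\le(j+1)(\varepsilon_aB_b+\varepsilon_bB_a)$. Furthermore,
$$(I-\Pi'')T'=T''\hat G^{-1/2}(\hat G-G).$$
Since $0\preceq\hat G-G\preceq\hat G$, this operator has norm at most $\|\hat G-G\|_{op}^{1/2}\le2\eta$. Altogether,
$$\varepsilon_j\le(j+1)(\varepsilon_aB_b+\varepsilon_bB_a)+2\eta B_aB_b+2\eta.\tag{6}$$

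Let $E_t=\eta+\max_{j\le2^t}\varepsilon_j$, so that $E_0=\eta$. By (6), $E_t\le6\cdot2^tB_{2^t}^2E_{t-1}$. Therefore
$$\log\frac{E_{\log_2J}}{\eta}\le\sum_{t=1}^{\log_2J}2^t\Big(3+\log\frac J{2^t}\Big)\le J\sum_{l\ge0}2^{-l}(3+l\log2)\le8J.$$
It follows that $\eta+\varepsilon_j\le e^{-4J}$ for every $j\le J$.

*Density error.* By (3) and Fact 1, the component $T_j\hat\theta_j$ of $\hat f$ satisfies
$$\|T_j\hat\theta_j-f_j\|\le\eta+\|\Pi_jf_j-f_j\|\le e^{-4J}.$$
For $j>J$, (1) with $t=8$ gives $\|f_j\|\le8^{-j}e^{32k}$. Let $f_*=\sum_jf_j$. Using (P2) and $J\ge64k$,
$$\|\hat f-f_*\|+\|\nabla^2(\hat f-f_*)\|\le(J+1)^2e^{-4J}+e^{32k}\sum_{j>J}(1+2j)8^{-j}\le2e^{-32k}.$$
Since $\mathcal Wf_*=g$, the same bound holds in $L^2(\gamma)$ for $\mathcal W\hat f-g$ and its Hessian.

Finally, $\hat g(x)$ and $\hat g_2(x)$ are unbiased for $\mathcal W\hat f(x)$ and its Hessian. When $x\sim\gamma$, the vector $x+\mathrm i\xi$ has the law of $\sqrt2\zeta$. By (P1), each simulated term then has second moment $e^{O(k)}$. For large $C_0$, simulation adds at most $e^{-k}/2$ to the expected error. The recursion in Step 3 and the product rule evaluate $\hat f$ and $\nabla^2\hat f$ in $e^{O(k)}$ operations. □

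### C. From the Density to the PCs

Fix a client and drop its index. Condition on a successful run of the other half. Let $y_1,\dots,y_n$ be the blocks of $x$, and put
$$S=\frac1n\sum_ly_ly_l^\top,\qquad\tau=\frac\lambda{1+\lambda}.$$
For $A=\lambda I_n\otimes P$ we have
$$L_A(x)=(1-\tau)^{nr/2}\exp\Big(\frac\tau2\sum_ly_l^\top Py_l\Big).$$
Hence the sum $M(x)$ of the diagonal blocks of $\nabla^2g(x)$ satisfies
$$\frac{M(x)}{n\tau g(x)}=\mathbb E[P+\tau PSP\mid x].\tag{7}$$

Define $\kappa=\sqrt{2r}\,\|\hat M-M\|_F/(nr\tau g(x))$. Summing $n$ blocks increases the Frobenius norm by a factor of at most $\sqrt n$. Since $x$ has density $g$ with respect to $\gamma$, Lemma 2 gives
$$\mathbb E\kappa\le\frac{\sqrt2\,e^{-k}}{\tau\sqrt{nr}}\le\frac{2e^{-k}}{\sqrt h}.\tag{8}$$

In what follows, conditioning on $x$ also fixes the simulation in Step 5. For every $Q\in\mathrm{Gr}(d,r)$, the definition of $\hat P$ gives
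$$\langle Q-\hat P,M\rangle\le\langle Q-\hat P,M-\hat M\rangle\le\sqrt{2r}\,\|\hat M-M\|_F.$$
Combining this with (7) and $\langle I-\hat P,PSP\rangle\ge0$, we obtain
$$\mathbb E[\ell(\hat P,P)\mid x]\le\frac1r\big\langle I-Q,\ \mathbb E[P+\tau PSP\mid x]\big\rangle+\kappa.\tag{9}$$

The next lemma controls the right side, including the bias term $PSP$. Let $p_P$ be the Lebesgue density of $x$ given $P$, and define
$$Z(P,P',x)=\frac1r\langle I-P',\,P+\tau PSP\rangle\ \ge\ \ell(P',P).$$

**Lemma 3.** *For all $P,P'\in\mathrm{Gr}(d,r)$,*
$$\int\sqrt{p_Pp_{P'}}\;e^{hZ/20}\,dx\le1.$$

*Proof.* Let $N=P(I-P')P$, $a=\mathrm{tr}\,N$ and $\vartheta=\tau^2/16$. Since $\tau\ge16\lambda/17$,
$$hZ/20\le\vartheta\sum_l\big(a+\tau y_l^\top Ny_l\big).$$
The resulting integral factorizes over samples, so it suffices to treat one.

Put $\bar P=(P+P')/2$. The geometric mean of the two one-sample densities is $\rho$ times the density of $\mathcal N(0,\bar\Sigma)$, where
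$$\bar\Sigma=(I-\tau\bar P)^{-1}\preceq2I,\qquad\rho=(1-\tau)^{r/2}\det(I-\tau\bar P)^{-1/2}.$$
The eigenvalues $t_l\in[0,1]$ of $\bar P$ satisfy $\sum t_l=r$ and $\sum t_l(1-t_l)=a/2$. The second derivative of $t\mapsto\log(1-\tau t)$ is at most $-\tau^2$, so
$$\log(1-\tau t)-t\log(1-\tau)\ge\tau^2t(1-t)/2.$$
Summing over the eigenvalues gives $\rho\le e^{-\tau^2a/8}=e^{-2\vartheta a}$.

For $y\sim\mathcal N(0,\bar\Sigma)$, the bound $0\preceq N\preceq I$ gives
$$\mathbb E e^{\vartheta\tau y^\top Ny}=\det(I-2\vartheta\tau\bar\Sigma N)^{-1/2}\le e^{4\vartheta\tau a}.$$
The one-sample integral is therefore at most $e^{\vartheta a(-2+1+4\tau)}\le1$. □

### D. Final Bound

The running time follows from Lemma 2, since $k\le c_0\log m$.

*Part (a).* We may assume $s\ge1$, as otherwise the bound is trivial. Then
$$h=\min\{nr/\sigma^4,\ nr/256,\ k\}\ge c\min\{s,\log m\},\qquad h\ge1/256.$$

Draw $P'$ from the posterior of $P$ given $x$, conditionally independently of $P$. Averaging (9) over $Q=P'$ gives
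$$\mathbb E[\ell(\hat P,P)\mid x]\le\mathbb E[Z\mid x]+\kappa.\tag{10}$$

Compare the law of $(P,x,P')$ with the reference law in which $P'\sim\pi$ is independent of $(P,x)$. Their relative entropy is $I(P;x)$. By Lemma 3, the exponential of
$$\frac{hZ}{20}+\frac12\log\frac{p_{P'}(x)}{p_P(x)}$$
has mean at most one under the reference law. Under the true law, the logarithm has mean zero, because $P$ and $P'$ are exchangeable given $x$. The Donsker–Varadhan inequality therefore yields
$$\mathbb EZ\le20\,I(P;x)/h.\tag{11}$$

Now take any coupling with $\mathbb E\,\ell(Q,P)\le\delta$, with $Q$ independent of $x$ given $P$. The formula for Gaussian relative entropy gives
$$\mathrm{KL}(p_P\|p_Q)=\tfrac12\,nr\lambda\tau\,\ell(Q,P)\le\tfrac h2\,\ell(Q,P).\tag{12}$$
Consequently,
$$I(P;x)=I(Q;x)+I(P;x\mid Q)\le I(P;Q)+h\delta/2.$$
Take the infimum over couplings, and combine (8), (10) and (11). An unsuccessful run contributes at most $e^{-k}$, so
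$$\mathrm{Risk}_\pi\le10\delta+\frac{20R_\pi(\delta)}h+33e^{-k}.$$
Since $e^{-k}\le1/k\le1/h$, part (a) follows.

*Part (b).* For small $c$, the hypotheses give $\lambda=\sigma^{-2}$ and $h\ge1$. Step 1 adds no noise, so the Bayes rule is a function of $x$. Use it as $Q$ in (9). The expected bias term is at most
$$\frac\tau r\,\mathbb E\,\mathrm{tr}(PSP)=\tau(1+\lambda)=\sigma^{-2}.$$
By (8), the remaining error, including unsuccessful runs, is at most $3e^{-k}\le m^{-c}$. □

*Proof of Corollary 1.* Let the atoms have weights $\pi_a$ and sample densities $p_a$, and let $p=\sum_a\pi_ap_a$. With $P'$ as in part (a), the joint density of $(P,P',x)$ is
$$\pi_ap_a\,\pi_bp_b/p\le\sqrt{\pi_a\pi_b\,p_ap_b}.$$
Lemma 3 gives $\mathbb Ee^{hZ/20}\le(\sum_a\sqrt{\pi_a})^2\le K$.

Average the inequality $\ell(\hat P,P)\le2\ell(\hat P,P')+2\ell(P',P)$ over $P'$, and use (10). This gives
$$\ell(\hat P,P)\le2\,\mathbb E[Z\mid x]+2\kappa+2\,\mathbb E[Z\mid P,x].$$
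Set $t=\Delta/100$. By Jensen's and Markov's inequalities, the right side is at most $6t<\Delta/16$, except with probability
$$2Ke^{-ht/20}+\frac{2e^{-k}}{t\sqrt h}+e^{-k}.$$
The hypotheses give $k\ge h\ge C'\log(K/\beta)/\Delta$, where $C'$ grows with $C$. So this probability is at most $\beta$. The claim about the test follows from the triangle inequality for $\sqrt\ell$. □

## V. Proof of Theorem 2

We use Szarek's entropy bound, in the form given in [19]. For $r\le d/2$ and $0<t<1$, covering $\mathrm{Gr}(d,r)$ by Frobenius balls of radius $t\sqrt r$ requires at least $(c/t)^{r(d-r)}$ balls. Hence, for an absolute $c_1>0$, there are at least $e^{5rd}$ projections with pairwise losses at least $c_1$. Since $s\le rd$, we can choose a set $\mathcal P$ of $L=\lceil e^{3s+2}\rceil$ of them.

The identity in (12), with $\lambda=\sigma^{-2}$, bounds the relative entropy between any two local data distributions by
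$$\frac{nr}{2\sigma^2(1+\sigma^2)}\le\frac{3s}2.$$
Suppose $P$ is uniform on $\mathcal P$ and only its own $n$ samples are informative. By Fano's inequality, any decoder errs with probability at least $1/2$. Any estimator therefore has expected loss at least $c_1/8$.

Draw $Q_1,\dots,Q_{2m}$ independently and uniformly from $\mathcal P$, and fix $Q_0\in\mathcal P$. Define a population as follows. A client draws index $0$ with probability $1-p$, and otherwise a uniform index in $\{1,\dots,2m\}$. It then takes the projection with that index.

With probability at least $p/2$, a given client has a nonzero index that no other client has. Given the indices, its projection is then uniform on $\mathcal P$ and independent of all other clients' data. The risk, averaged over the $Q_l$, is thus at least $c_1p/16$. Some realization of the population has at least this risk.

It remains to choose $p$ so that every realization has $R_\pi(\delta)\le R$. If $p=\delta$, the constant reproduction $Q_0$ shows that $R_\pi(\delta)=0$. For any $p$, the entropy of $\pi$ gives
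$$R_\pi(\delta)\le\log2+p\log\min\{L,2m\}\le\log2+6p\min\{s,\log m\}.$$
Since $R\ge1$, this is at most $R$ for
$$p=\min\Big\{1,\ \frac{R}{24\min\{s,\log m\}}\Big\}.$$
The larger of these two choices of $p$ proves the theorem. □

**Remark 2.** The same relative entropy bound explains the condition on $s$ in Corollary 1. Suppose $\sigma^2\ge1/2$, and $K$ equally likely subspaces have pairwise losses at most $2\Delta$. By Fano's inequality, identifying a client's subspace with error probability $\beta$ requires $3\Delta s\ge(1-\beta)\log K-\log2$, even when the subspaces are known.

## VI. Conclusion

In the Gaussian model, personalized PCA needs neither a parametric population nor more than one sample per client. With at least polynomially many data-poor clients and noise bounded below, a polynomial-time algorithm attains the minimax risk over rate–distortion classes, up to constants. The method rests on an observable moment matrix that dominates the moments we need and has small Hilbert–Schmidt norm at every rank.

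The polynomials in our bounds have large degree, and we make no claim of practical efficiency. Optimality is proved ove rate–distortion classes, not for each population. In particular, we do not know whether the exponent $1/\Delta$ in Corollary 1 can be removed. Non-Gaussian latent factors also remain open.
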